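# Bicriteria LP Rounding for Capacitated Multi-Layer Network Design with Unsplittable Demands and Symmetric Routing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Capacitated Multi-Layer Network Design with Unsplittable demands* (CMLND-U) problem, subbands are installed between the add-drop nodes of an optical network. Installations of the same subband must follow disjoint fibre paths, and $N$ demands must be packed into them without splitting. We round a linear relaxation of this problem on every topology, assuming that the cost of carrying a subband over a link depends only on the subband and the link. The resulting design costs $O(\log^2N)$ times the LP value and uses $O(\Delta\log^3N)$ copies of each subband. Here $\Delta-1$ is the largest number of neighbours of an add-drop node that are not add-drop nodes, so $\Delta=1$ when all nodes can add and drop traffic. The virtual layer is built from one Steiner forest and $O(\log^2N)$ single-commodity flows, chosen by a cut-matching game for arbitrary traffic matrices. Our designs are duplex: every installation is matched by its reverse. For duplex designs, we show that polylogarithmically many copies cannot give a cost factor below $\Omega(\log N/\log\log N)$, and that the number of copies must depend polynomially on $\Delta$.

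*Keywords:* Multi-layer network design, optical networks, linear relaxation, approximation algorithm, cut-matching game.

## 1. Introduction

An optical network has two layers. The physical layer consists of transmission nodes joined by links, with one fibre in each direction. Some of these nodes carry a *Reconfigurable Optical Add-Drop Multiplexer* (ROADM). In the virtual layer, two ROADMs are connected by installing a subband along a physical path. Traffic may cross several such connections, changing subband at the intermediate ROADMs.

Three requirements make the design of these networks difficult. A subband is paid for in full, so small demands must share it. A demand cannot be divided between subbands. Finally, two installations of the same subband cannot use the same fibre. The CMLND-U problem of Benhamiche, Mahjoub, Perrot and Uchoa [5] asks for a cheapest design meeting all three.

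Earlier work on multi-layer design mostly concerns exact methods; see Dahl et *al.* [8], Mattia [17] and Raghavan and Stanojević [18]. In [5], the authors give an integer formulation of CMLND-U, several families of facets and a branch-and-cut algorithm. They report large root gaps, and their conclusion singles out the problem of obtaining good designs from fractional solutions. We know of no published subpolynomial guarantee for this task on general topologies.

Guarantees are known for parts of the problem. With an unlimited supply of identical subbands, it is essentially uniform buy-at-bulk network design, approximated by Awerbuch and Azar [4] and shown hard by Andrews [1]. For a single layer with uniform hard capacities, Antoniadis et *al.* [3] lose logarithmic factors in cost and in capacity, following Andrews et *al.* [2]. None of these models has a disjointness requirement. For undirected disjoint paths, the flow relaxation has a gap of order $\sqrt n$ on $n$ nodes [6, 11]. Chuzhoy and Li [7] reduce this gap to a large power of the logarithm by letting two paths share a link, which amounts to laying more fibre.

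**Our contribution**

We round the relaxation of [5], strengthened by its one-commodity clique inequalities, without adding any fibre. We assume that routing costs depend only on the link and the subband. With $N$ demands, the cost grows by a factor $O(\log^2N)$ and each subband is replaced by $O(\Delta\log^3N)$ copies. The parameter $\Delta$ is at most one plus the largest degree of a ROADM. It equals 1 when every node carries a ROADM, as in the SNDlib instances of [5].

Both kinds of restriction have a reason. Feasibility contains bin packing already on two nodes, so a polynomial algorithm needs some extra spectrum unless P = NP. With direction-dependent costs, the problem contains directed Steiner forest, which is as hard to approximate as Label Cover [9].

The main idea is to leave open which ROADMs will be connected. We prescribe only a set of sources and a set of sinks. An integral flow joins them by disjoint paths, in a pairing that we do not control. We show that, whatever pairings arise, $O(\log^2N)$ well-chosen flows suffice to carry all the traffic.

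The technique descends from the cut-matching game of Khandekar, Rao and Vazirani [15], and its entropy potential is due to Khandekar et *al.* [14]. That game builds an expander. It was applied to disjoint paths in [19] and to network design in [2], and extended to short paths in [13]. Our version is steered by an arbitrary traffic matrix and needs no decomposition of the physical network. Gathering small demands along a Steiner forest is an idea taken from [2, 3].

Section 2 states the problem and the main theorem. Section 3 prepares the tools, and Section 4 gives the algorithm. Section 5 presents lower bounds for duplex designs, and Section 6 concludes.

## 2. The capacitated multi-layer network design problem with unsplittable demands

### 2.1. Definition and notations

Let $G=(V_2,E)$ be a simple graph, whose edges are called *links*. The physical layer $G_2=(V_2,A_2)$ has two opposite arcs for each link. The ROADMs form a set $V_1\subseteq V_2$, and the virtual layer $G_1=(V_1,A_1)$ is the complete digraph on $V_1$. We put
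$$\Delta=1+\max_{u\in V_1}|\{v\in V_2\setminus V_1: uv\in E\}|.$$

Each subband $w\in W$ has a cost $c(w)>0$, and the common capacity of the subbands is scaled to 1. Each commodity $k\in K$ has distinct ends $o_k,d_k\in V_1$ and a traffic $0<D^k\le1$. We write $N=|K|\ge2$. Logarithms are in base 2.

Routing subband $w$ of virtual arc $e$ over physical arc $a$ costs $b^{ew}(a)\ge0$. We call the routing costs *symmetric* if
$$b^{ew}(p,q)=b^{ew}(q,p)=b^w(pq)\qquad\text{for all }e\in A_1,\ w\in W,\ pq\in E.$$
We also allow a subband to be forbidden on some links.

### 2.2. Integer linear programming formulation

Variable $y_{ew}$ installs $w$ on $e$, variable $z^{ew}_a$ puts $a$ on its physical path, and variable $x^k_{ew}$ assigns commodity $k$ to it. The formulation of [5] minimizes
$$\sum_{e,w}c(w)y_{ew}+\sum_{e,w,a}b^{ew}(a)z^{ew}_a \tag{1}$$
over the binary vectors satisfying
$$\sum_{e\in\delta^+_{G_1}(T)}\sum_w x^k_{ew}\ge1\qquad(k\in K,\ T\subset V_1,\ o_k\in T,\ d_k\notin T),\tag{2}$$
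$$\sum_w x^k_{ew}\le1\qquad(k\in K,\ e\in A_1),\tag{3}$$
$$\sum_k D^kx^k_{ew}\le y_{ew}\qquad(e\in A_1,\ w\in W),\tag{4}$$
$$\sum_{a\in\delta^+_{G_2}(T)}z^{ew}_a\ge y_{ew}\qquad(e=(u,v)\in A_1,\ w\in W,\ T\subset V_2,\ u\in T,\ v\notin T),\tag{5}$$
$$\sum_e z^{ew}_a\le1\qquad(w\in W,\ a\in A_2).\tag{6}$$
By *the relaxation* we mean this program with variables in $[0,1]$, together with the one-commodity clique inequalities of [5],
$$x^k_{ew}\le y_{ew}.\tag{7}$$
It is solvable in polynomial time, since (2) and (5) are separated by minimum cuts. We denote its value by $\mathrm{LP}$.

**Definition 1.** *A $\rho$-design is an integer solution of the instance in which every subband is replaced by $\rho$ copies with the same costs and forbidden links. It is duplex if, whenever a copy is installed on $(u,v)$, it is also installed on $(v,u)$ along the reverse path.*

**Theorem 1.** *Suppose that the routing costs are symmetric and that the relaxation is feasible. A randomized algorithm finds, in expected polynomial time, a duplex $\rho$-design with*
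$$\rho=O(\Delta\log^3N)\qquad\text{and cost}\qquad O(\log^2N)\cdot\mathrm{LP}.$$

*Proof.* See Section 4. □

A *lightpath* is a subband $w$ together with a path $P$ of $G$ between two distinct ROADMs. Its *price* is $c(w)+b^w(P)$. Lightpaths on the same subband are *compatible* if they are pairwise link-disjoint and no two have the same pair of ends. A compatible family can be installed in both directions on one copy of the subband, at twice its price.

## 3. From fractional solutions to lightpaths

From now on the routing costs are symmetric, and $(x,y,z)$ is an optimal solution of the relaxation.

### 3.1. The layered graph

Let $\Gamma$ be the undirected graph on $V_1\cup(V_2\times W)$ with the following edges.

- A *fibre edge* of cost $b^w(pq)$ joins $(p,w)$ to $(q,w)$ whenever $w$ is allowed on the link $pq$.
- An *access edge* of cost $c(w)/2$ joins each $u\in V_1$ to $(u,w)$.

The nodes $V_2\times\{w\}$ form *layer* $w$. If a path of $\Gamma$ between two nodes of $V_1$ is cut at its nodes in $V_1$, the pieces are lightpaths. Their total price is the cost of the path.

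For a flow $g$ in $\Gamma$, let $g(f)$ be its total amount on edge $f$, in both directions.

**Proposition 1.** *One can compute an edge vector $\xi\ge0$ of cost $\mathrm{LP}$, and a unit $o_k$–$d_k$ flow $g^k$ in $\Gamma$ for each $k$, such that $\xi\le2$ on fibre edges and*
$$g^k\le\xi\quad(k\in K),\qquad\sum_kD^kg^k\le\xi.$$

*Proof.* On the fibre edge $pq$ of layer $w$, set $\xi=\sum_e(z^{ew}_{(p,q)}+z^{ew}_{(q,p)})$. This is at most 2 by (6). On the access edge from $u$ to $(u,w)$, let $\xi$ be the sum of $y_{ew}$ over the arcs $e$ incident with $u$. The cost of $\xi$ equals (1).

By (2), there is a unit $o_k$–$d_k$ flow on the pairs $(e,w)$, bounded by $x^k$. By (5), if $y_{ew}>0$, there is a unit flow in $G_2$ between the ends of $e$, bounded by $z^{ew}/y_{ew}$. To obtain $g^k$, replace each pair $(e,w)$ by this flow in layer $w$ and by the two access edges at its ends.

The contribution of $(e,w)$ to $g^k$ is at most $x^k_{ew}/y_{ew}$ times its contribution to $\xi$. The two inequalities therefore follow from (7) and (4). □

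Let $\kappa_k$ be the cost of $g^k$. Then
$$\sum_kD^k\kappa_k\le\mathrm{LP}.\tag{8}$$

### 3.2. A backbone

A *chain* is a list of distinct ROADMs in which consecutive members are joined by a *section*. A section is a sequence of lightpaths belonging to it alone.

**Proposition 2.** *In polynomial time, the ends of the commodities can be partitioned into chains so that $o_k$ and $d_k$ lie in the same chain for every $k$. The lightpaths of the chains have total price at most $4\,\mathrm{LP}$, and on each subband they form at most three compatible families.*

*Proof.* Since $g^k\le\xi$, every cut of $\Gamma$ separating some $o_k$ from $d_k$ has $\xi$-value at least 1. The algorithm of Goemans and Williamson [12] finds a forest connecting all these pairs whose cost is at most twice that of any such vector. Its cost is thus at most $2\,\mathrm{LP}$.

Root each tree and list its commodity ends in preorder. Take the tree paths between consecutive members as sections. Every edge lies on at most two of these paths, which gives the price bound.

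Colour the paths greedily, by nondecreasing depth of their top node. An earlier path sharing an edge with the current path must contain one of the at most two edges of the current path at its top node. Each of these edges lies on at most one other path, so three colours suffice. Lightpaths with the same colour and subband share neither a fibre edge nor an access edge. Hence they are compatible. □

### 3.3. Decomposing a flow

An arbitrary path decomposition of a flow may contain many paths with the same ends, which the binary variables $y$ forbid. The next result repairs this.

**Proposition 3.** *Let $B\subseteq A_2$ contain no directed cycle and have equal in-degree and out-degree at every node outside $V_1$. Let $F=\sum_u\max\{0,\deg^+_B(u)-\deg^-_B(u)\}$. In polynomial time, $B$ can be partitioned into at most $3F$ directed paths with ends in $V_1$, at most $\Delta$ of which have any given pair of ends.*

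*Proof.* Pair the incoming and outgoing arcs at each node outside $V_1$. This partitions $B$ into paths between ROADMs with no inner ROADM. The paths from $u$ to $v$ start with distinct arcs, each leading to $v$ or to a node outside $V_1$. So there are at most $\Delta$ of them.

As long as there are a path from $u$ to $v$, a path from $v$ to $t$, and fewer than $\Delta$ paths from $u$ to $t$, concatenate the two paths. Let $\mu(u,v)\le\Delta$ be the final number of paths from $u$ to $v$. Then
$$\mu(u,v)>0\ \text{ and }\ \mu(v,t)>0\quad\Longrightarrow\quad\mu(u,t)=\Delta.$$
As $B$ is acyclic, the relation $\mu(u,v)>0$ is a strict partial order $\prec$. Moreover, $u\preceq v$ implies
$$\mu(u,t)\ge\mu(v,t)\quad\text{and}\quad\mu(t,u)\le\mu(t,v)\qquad\text{for all }t.\tag{9}$$

Let $\mathrm{out}(u)$ and $\mathrm{in}(u)$ count the paths starting and ending at $u$, and put $S=\{u:\mathrm{out}(u)>\mathrm{in}(u)\}$. By (9), $S$ is closed downwards. So no path starts outside $S$ and ends in $S$, and exactly $F$ paths start in $S$ and end outside it.

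For $u\in S$, choose a maximal $v\in S$ with $u\preceq v$. By (9),
$$\mathrm{in}(u)\le\mathrm{in}(v)<\mathrm{out}(v)=\sum_{t\notin S}\mu(v,t)\le\sum_{t\notin S}\mu(u,t).$$
Summing over $u\in S$ shows that at most $F$ paths end in $S$.

For $u\notin S$, choose a minimal $v\notin S$ with $v\preceq u$. Then
$$\mathrm{out}(u)\le\mathrm{out}(v)\le\mathrm{in}(v)=\sum_{t\in S}\mu(t,v)\le\sum_{t\in S}\mu(t,u).$$
So at most $F$ paths start outside $S$. The three counts together give $3F$. □

### 3.4. A cut-matching game for arbitrary traffic

Let $X$ be a set of $m$ *cells*, and consider $p$ *parcels*. Parcel $j$ has a weight $\omega_j>0$ and joins two cells, possibly equal. Assume that the total weight $Q$ satisfies $m/4\le Q\le m$.

An *oracle* receives a partition $(X^+,X^-)$ of $X$ crossed by parcels of total weight at least $Q/6$. It returns any matching of at least $m/100$ edges between $X^+$ and $X^-$. The matching need not be related to the parcels in any other way.

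**Theorem 2.** *There is an absolute constant $a_0\ge200$ such that the following holds whenever $\lambda\ge a_0\log(2p)$. In polynomial time and with at most $200\log m$ oracle calls, one finds a multicommodity flow in the multigraph $H$ formed by the returned matchings such that*

*(i) parcel $j$ sends at most $\omega_j$ between its cells,*

*(ii) the total amount sent is at least $Q/2$,*

*(iii) each edge of $H$ carries at most $\lambda$.*

*Proof.* See Appendix A. □

## 4. Rounding algorithm

### 4.1. Overview

Let $s$ be the least positive integer for which $\lambda=s^2$ satisfies
$$\lambda\ge a_0\log(2Ns)\qquad\text{and}\qquad64\lambda^2\le5^s.\tag{10}$$
Then $\lambda=O(\log N)$. A commodity is *large* if $D^k>1/s$, and *small* otherwise. We treat the two classes separately, with a unit $\eta=1/s$ for large commodities and $\eta=1/s^2$ for small ones. In both cases,
$$D^k\le s\eta\qquad\text{and}\qquad\lambda\eta\ge1.\tag{11}$$

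> **Algorithm 1: Rounding**
>
> **Data:** an optimal solution of the relaxation.
> **Result:** a duplex design.
>
> 1. Compute the costs $\kappa_k$ and the chains.
> 2. For each class, while its unrouted traffic $R$ is at least 6:
>    - sort its unrouted commodities by nondecreasing $\kappa_k$;
>    - let $K'$ be the longest prefix of traffic at most $R/2$;
>    - run one phase on $K'$ (Proposition 4).
> 3. Route the remaining commodities along their chains.
> 4. Replicate each section so that its commodities can be packed.

We will use the fact that commodities of total traffic at most $L$, where $L\ge1$, fit into $2L$ bins of size 1. It suffices to merge bins until any two of them together hold more than 1.

### 4.2. One phase

**Proposition 4.** *Let $K'$ consist of commodities of one class, and put $\Lambda=\sum_{k\in K'}D^k\kappa_k$. In expected polynomial time, one can route commodities making up at least a quarter of the traffic of $K'$, each along a single walk of sections and new lightpaths, so that*

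*(i) each section receives traffic $O(\lambda)$,*

*(ii) each new lightpath receives traffic at most 1,*

*(iii) the new lightpaths have total price at most $12\lambda^2\Lambda$,*

*(iv) on each subband, they form at most $8\Delta\lambda^2$ compatible families.*

*Proof.* *Step 1: parcels and cells.* Cut each $k\in K'$ into $\lceil D^k/\eta\rceil\le s$ equal parcels. The weight of a parcel is its traffic divided by $\eta$, so it is at most 1. A parcel has two *ends*, located at $o_k$ and $d_k$, each with the weight of the parcel. We group the ends into cells of weight between $1/2$ and 2.

For large commodities, every end weighs more than $1/2$ and forms a cell by itself.

For small commodities, consider each chain in turn. If its ends weigh less than $1/2$ in total, route its commodities along it and remove them from $K'$. Otherwise scan the ends in chain order, and close a cell as soon as its weight reaches $1/2$. Add any leftover ends to the last cell.

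The *span* of a cell is the part of the chain between its first and last ends. Different spans share no section. For large commodities, spans contain no section at all.

Let $d$ be the traffic left in $K'$. If $d<100$, route it along the chains and stop. Up to this point, each section has received at most 101.

Otherwise the parcels have total weight $Q=d/\eta$, and the number $m$ of cells satisfies
$$100\le Q\le m\le4Q,\qquad m\le2Ns.$$

*Step 2: the oracle.* Let $(X^+,X^-)$ be crossed by parcels of weight at least $Q/6$. We build a flow network from $\Gamma$ as follows.

- Replace each layer, with its access edges, by $1/\eta$ copies. The nodes of $V_1$ remain common to all copies.
- Replace each edge by two opposite arcs of the same cost. Fibre arcs have capacity 1, and access arcs are uncapacitated.
- Join a source to each cell of $X^+$, and each cell of $X^-$ to a sink, by arcs of capacity 1 and cost 0.
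- Add free uncapacitated arcs from each cell of $X^+$ to the ROADMs hosting its ends, and to each cell of $X^-$ from the ROADMs hosting its ends.

For each crossing parcel $j$, belonging to commodity $k$, send $\omega_j/2$ from its cell in $X^+$ to its cell in $X^-$. Use $g^k$ or its reverse, spread evenly over the copies of each layer.

Every cell carries at most 1. By Proposition 1, every fibre arc carries at most $\frac1{2\eta}\cdot2\cdot\eta=1$. The flow has value at least $Q/12\ge m/48$. Its cost is at most $\Lambda/(2\eta)$, because reversal does not change costs.

All capacities are integers or infinite. A minimum cost flow computation therefore gives an integral flow of value $\lfloor m/48\rfloor\ge m/100$ and cost at most $\Lambda/(2\eta)$. Cancel its directed cycles, including those of length two.

Apply Proposition 3 to the arcs used in each copy of each layer. The resulting lightpaths of one copy are link-disjoint, and they split into at most $\Delta$ compatible families. If a copy of layer $w$ has imbalance $F$, then at least $F$ units enter it and at least $F$ leave it, so the flow pays at least $Fc(w)$ on its access arcs. The lightpaths consequently have total price at most $3\Lambda/(2\eta)$. On each subband they form at most $\Delta/\eta$ compatible families.

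Replacing the layers by these directed lightpaths preserves the imbalance at every ROADM. The result is again an integral flow of the same value, and we decompose it into source–sink paths. Each path joins a cell of $X^+$ to a cell of $X^-$, and no cell is used twice. We return this matching. Each of its edges owns a sequence of lightpaths, possibly empty, between ROADMs hosting ends of its two cells.

Now apply Theorem 2 with this oracle. By (10), there are at most $\lambda$ calls. So $H$ has maximum degree at most $\lambda$ and at most $\lambda m/2$ edges.

*Step 3: one route per commodity.* Decompose the flow of Theorem 2 into simple paths, and let $f(j,P)$ be the amount sent by parcel $j$ on path $P$. Independently, each commodity $k$ chooses a pair $(j,P)$, where $j$ is one of its parcels, with probability $\eta f(j,P)/D^k$. With the remaining probability it chooses nothing. The whole commodity follows the chosen path.

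The expected routed traffic is at least $d/2$. The expected traffic on any edge of $H$ is at most $\lambda\eta$.

Call an edge *overloaded* if its traffic exceeds $4\lambda\eta$, and discard every commodity using an overloaded edge. To bound the loss, let $Y$ be the traffic of a fixed edge divided by $s\eta$. By (11), $Y$ is a sum of independent variables in $[0,1]$, and $\mathbb EY\le s$. Since $2^t\le1+t$ on $[0,1]$, we have $\mathbb E\,2^Y\le e^s$. The function $t2^{-t}$ decreases for $t\ge2$, so
$$\mathbb E\big[Y\,\mathbf 1_{Y>4s}\big]\le4s\,2^{-4s}e^s\le4s\,5^{-s}.$$
Using $m\eta\le4d$ and (10), the expected discarded traffic is at most
$$\frac{\lambda m}{2}\cdot s\eta\cdot4s\,5^{-s}\le8\lambda^25^{-s}d\le d/8.$$
The surviving traffic has mean at least $3d/8$ and never exceeds $d$. It is therefore at least $d/4$ with probability at least $1/6$. We repeat this step until that happens.

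A surviving commodity follows the lightpaths of its edges in $H$, and crosses each visited cell along the span of that cell. Only small commodities use sections in this way.

Consider a cell of the small class. The commodities owning an end in it have traffic at most $2s\eta\le2$, since each has at most $s$ equal parcels. Every other visitor uses one of at most $\lambda$ incident edges, each carrying at most $4\lambda\eta=4$. This proves (i).

*Step 4: packing.* The commodities on an edge of $H$ fit into $8\lambda\eta$ bins. Replace each lightpath from Step 2 by $8\lambda\eta$ replicas, one for each bin. This gives (ii). Over all calls, the price is at most
$$\lambda\cdot\frac{3\Lambda}{2\eta}\cdot8\lambda\eta=12\lambda^2\Lambda.$$
The number of compatible families on a subband is at most $\lambda\cdot(\Delta/\eta)\cdot8\lambda\eta=8\Delta\lambda^2$. □

### 4.3. Proof of Theorem 1

Fix a class, and let $R_i$ be its unrouted traffic before phase $i$. The chosen prefix has traffic more than $R_i/2-1\ge R_i/3$. Hence $R_{i+1}\le\frac{11}{12}R_i$. Since $R_1\le N$, there are $O(\log N)$ phases.

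Let $\Lambda_i$ be the value of $\Lambda$ in phase $i$, and let $\theta_i$ be the largest $\kappa_k$ in its prefix. Then $\Lambda_i\le\theta_iR_i/2$.

Write $U(\theta)$ for the total traffic of the commodities of the class with $\kappa_k>\theta$. If $\theta<\theta_i$, the unrouted commodities outside the prefix show that $R_i/2\le U(\theta)$. The geometric decrease of $R_i$ now gives
$$\sum_i\Lambda_i\le\int_0^\infty\sum_{i:\,\theta_i>\theta}\frac{R_i}{2}\,d\theta\le12\int_0^\infty U(\theta)\,d\theta\le12\sum_kD^k\kappa_k.$$
By (8) and Proposition 4, the lightpaths created in all phases of both classes have price $O(\lambda^2)\,\mathrm{LP}$. On each subband they form $O(\Delta\lambda^2\log N)$ compatible families.

Each section receives traffic $O(\lambda\log N)$ in total. So $O(\lambda\log N)$ replicas of the chains suffice to pack their commodities. By Proposition 2, this adds a price $O(\lambda\log N)\,\mathrm{LP}$ and $O(\lambda\log N)$ families per subband.

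Give each compatible family its own copy of its subband, and install its lightpaths in both directions. Finally, delete cycles from the virtual walk of each commodity, so that it becomes a simple path. The routes satisfy (2) and (3), the packing gives (4), and the lightpaths give (5). Compatibility gives (6) and ensures that $y$ is binary. As $\lambda=O(\log N)$, the theorem follows. □

The factor $\Delta$ serves only to separate lightpaths with the same ends. It disappears if the model allows a subband to be installed several times between two ROADMs along disjoint paths.

### 4.4. Consequences

In the next two statements, no constraint of the instance is relaxed. The second covers the cost structure used in the experiments of [5], but with no limit on the number of subbands.

**Corollary 1.** *Suppose that every subband is allowed on every link. The following ratios are achievable in expected polynomial time.*

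*(i) The least number of subbands that makes an instance feasible can be approximated within $O(\Delta\log^3N)$.*

*(ii) If all subbands $w=1,2,\dots$ are available, $c(w)=c\,(1+w)$, and the routing costs are symmetric and independent of $w$, then CMLND-U can be approximated within $O(\Delta\log^5N)$.*

*Proof.* (i) If any number of subbands suffices, then $N$ do. Set the routing costs to zero and apply Theorem 1 with the least $|W|\le N$ for which the relaxation is feasible.

(ii) An optimal design has at most $N|V_1|$ installations, so it may be assumed to use only the first $N|V_1|$ subbands. Apply Theorem 1 to these, and rename copy $j$ of subband $w$ as subband $\rho(w-1)+j$. This multiplies the cost by at most $\rho$. □

## 5. Worst-case instances

For duplex designs, the cost factor of Theorem 1 is within $O(\log N\log\log N)$ of the best possible with polylogarithmically many copies. Some polynomial dependence on $\Delta$ is also necessary.

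**Theorem 3.** *The following hold for planar instances with two subbands of cost 1, zero routing costs and a feasible relaxation.*

*(i) For all $N\ge2$ and $\rho\ge1$, there is an instance with $N$ commodities and $\Delta=2$ in which every duplex $\rho$-design costs $\Omega(\log N/\log(2\rho))\cdot\mathrm{LP}$.*

*(ii) For all $q\ge2$, there is an instance with $N=q^2$ and $\Delta=q+1$ in which every duplex $\rho$-design has $\rho=\Omega(\Delta^{1/3})$.*

*Proof.* See Appendix B. □

## 6. Concluding remarks

With symmetric routing costs, a fractional solution of CMLND-U can be turned into a design at a cost factor $O(\log^2N)$, using $O(\Delta\log^3N)$ copies of each subband. Apart from $\Delta$, neither bound depends on the size or the topology of the physical network. Among the valid inequalities of [5], only (7) is needed.

We have not optimized the constants or tested the algorithm. For duplex designs with bounded $\Delta$ and polylogarithmically many copies, the best cost factor lies between $\Omega(\log N/\log\log N)$ and $O(\log^2N)$. We leave its exact order open, as well as the least number of copies needed. The lower bounds of Section 5 do not apply to designs that are not duplex.

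## Appendices

### Appendix A. Proof of Theorem 2

We use the multicut theorem of Garg, Vazirani and Yannakakis [10]. Suppose that a graph has edge lengths $\ell\ge0$ and that at most $p$ given pairs of nodes are each at distance at least 1. Then one finds in polynomial time a set of $O(\log(2p))\sum_e\ell_e$ edges whose removal separates every pair.

*Choice of the partition.* Start with $H$ empty. In each round, maximize the total flow subject to (i) and (iii). If the optimum is at least $Q/2$, stop.

Otherwise, linear programming duality gives lengths $\ell\ge0$ on the edges of $H$ with
$$\lambda\sum_e\ell_e+\sum_j\omega_j\max\{0,\,1-\mathrm{dist}_\ell(j)\}<Q/2.$$
Here $\mathrm{dist}_\ell(j)$ is the distance, possibly infinite, between the cells of parcel $j$.

The parcels with distance at most $1/4$ weigh less than $2Q/3$, so the others weigh more than $Q/3$. Apply the multicut theorem to the latter, with lengths $4\ell$. It gives a separating edge set $Z$ with
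$$|Z|\le O(\log(2p))\cdot\frac{2Q}{\lambda}\le\frac{m}{1000},$$
provided $a_0$ is large enough.

Assign the components of $H-Z$ to two sides greedily, so that at least half of the weight joining different components crosses. This partition is crossed by weight at least $Q/6$. Call the oracle on it and add the returned matching to $H$. Every new edge joins two different components of the previous graph $H-Z$.

*Number of rounds.* For the analysis, give each cell $v$ a probability distribution $P_v$ on $X$, initially concentrated on $v$. When $u$ and $v$ are matched, replace both $P_u$ and $P_v$ by $(P_u+P_v)/2$. Let $\Phi$ be the sum of the Shannon entropies of these distributions. Initially $\Phi=0$, and always $\Phi\le m\log m$.

Consider a round, just before its matching is added. Let $\varepsilon_v$ be the mass that $P_v$ gives to cells outside the component of $v$ in $H-Z$.

View $P_v(u)$ as mass that started at $u$ and now lies at $v$. Mass can have left its starting component only through an edge of $Z$. Each edge was used once, when it was created, and it moved mass $1/2$ in each direction. Therefore
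$$\sum_v\varepsilon_v\le|Z|.$$
In particular, at most $5|Z|$ edges $uv$ of the new matching have $\varepsilon_u+\varepsilon_v>1/5$.

Take any other new edge $uv$. Choose $J$ uniformly in $\{u,v\}$, and draw a cell $T$ from $P_J$. Averaging $P_u$ and $P_v$ increases $\Phi$ by twice the mutual information $I(J;T)$.

Guess that $J=u$ exactly when $T$ lies in the component of $u$. This guess is wrong with probability at most $(\varepsilon_u+\varepsilon_v)/2\le1/10$. With $h$ the binary entropy function, Fano's inequality gives
$$I(J;T)\ge1-h(1/10)>1/2.$$
So this edge increases $\Phi$ by at least 1. By concavity, no edge decreases $\Phi$. Each round thus increases $\Phi$ by at least
$$\frac m{100}-5|Z|\ge\frac m{200},$$
and there are at most $200\log m$ rounds. □

### Appendix B. Proof of Theorem 3

We use a variant of the grid of [11]. Take an $N\times N$ grid. Attach a leaf $u_i$ to the left of row $i$, and a leaf $v_j$ above column $j$. Split every grid node into two adjacent nodes, one keeping the left and bottom links and the other the right and top links.

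The resulting graph is planar and has maximum degree 3. Its $2N$ attached leaves lie on the outer face. They are the ROADMs, so $\Delta=2$.

For a permutation $\pi$, let commodity $i$ send traffic 1 from $u_i$ to $v_{\pi(i)}$. Its *standard path* follows row $i$ and then column $\pi(i)$. Every link lies on at most two standard paths. Install half of each of the two subbands along every standard path, and assign half of the commodity to each. This satisfies (2)–(7), so $\mathrm{LP}\le N$.

*(i)* If some $\pi$ admits no duplex $\rho$-design, there is nothing to prove. Otherwise, suppose that every $\pi$ admits one of cost at most $M$, that is, with at most $M$ directed installations. Each installation carries at most one commodity, so $M\ge N$.

The lightpaths on one copy of a subband are link-disjoint paths between leaves. As degrees are at most 3, they are node-disjoint. They therefore form a non-crossing matching of the ROADMs in their order along the outer face. Such a matching is determined by marking each matched ROADM as an opening or a closing end.

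Encode the design by listing, for each ROADM in order, the copies that end there with their marks, followed by a separator. This takes at most $M+2N$ symbols from an alphabet of size $4\rho+1$.

Then list, for each commodity, the copies along its route, followed by a separator. This takes at most $M+N$ further symbols. A ROADM and a copy determine the next ROADM on the route, so the whole word determines $\pi$.

The word has length at most $5M$. Hence $(4\rho+2)^{5M}\ge N!$, which gives $M=\Omega(N\log N/\log(2\rho))$.

*(ii)* Take $N=q^2$. Merge the leaves $u_i$ in consecutive groups of $q$, and do the same for the leaves $v_j$. The graph remains planar and has $2q$ ROADMs of degree $q$, so $\Delta=q+1$.

Choose $\pi$ so that exactly one commodity goes from each left ROADM to each top ROADM. The fractional solution above remains feasible. Every design needs at least $q^2$ directed installations.

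Consider the lightpaths on one copy of a subband in a duplex design. Cut them at the ROADMs they traverse. The pieces are internally node-disjoint, because all other nodes have degree at most 3. They thus define a planar graph on the ROADMs.

By [16], an $n$-node planar graph has a set of $O(n/\sqrt r)$ nodes whose removal leaves components of at most $r$ nodes. Remove such a set here. At most $O(q^2/\sqrt r)$ lightpaths meet a removed ROADM. Every other lightpath has both ends in one component, and no two have the same pair of ends, so there are at most $qr$ of these.

With $r=\lceil q^{2/3}\rceil$, each copy carries $O(q^{5/3})$ lightpaths. The $2\rho$ copies must provide $q^2$ installations, so $\rho=\Omega(q^{1/3})$. □
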